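# Matching Gaussian–Poisson Tail Bounds for the Leave-One-Out Error of Nearest Neighbor Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to absolute constants in the exponent, the worst-case probability that the leave-one-out estimate misses the true error of the $k$-nearest neighbor rule by $\epsilon$. With $n$ examples, and for every $\epsilon$ between $4k/n$ and a small constant, the exponent is
$$\frac{n\epsilon}{k}\ln\big(1+\epsilon\sqrt k\big).$$
The upper bound holds in every metric space. It extends to weighted votes, to any fixed number of classes, and, for the majority rule, to other cross-validation schemes. The lower bound already holds on the real line. The proof rests on a Bennett-type inequality for sums of Boolean functions that involves their average sensitivity and places no limit on how many of them share a variable.

**Contents.** 1 Introduction · 2 Definitions · 3 General concentration bound · 4 Tail bounds for monotone local rules · 5 Lower bound on the tail · 6 Conclusion

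## 1 Introduction

The distribution-free study of the *leave-one-out*, or deleted, error estimate began with Rogers and Wagner (1978). The estimate $\widehat R$ classifies each of $n$ training examples using the other $n-1$ and reports the fraction of mistakes. Its target is the error $R$ of the classifier trained on the whole sample. For rules that consult only the $k$ nearest examples, the mean squared difference is $O(k/n)$. Devroye and Wagner (1979) improved this to $O(\sqrt k/n)$ for the majority vote between two classes. Neither bound depends on the dimension.

This paper concerns the tail of $\widehat R-R$, which is much less well understood. In $\mathbb R^d$, Devroye and Wagner (1979) obtained an exponent of order $n\epsilon^3/(k\gamma_d)$, where $\gamma_d$ is exponential in $d$; see also Devroye et al. (1996, Chapter 24). Celisse and Mary-Huard (2018) obtained an exponent of order $n\epsilon^2/k^2$ for the deviation of $\widehat R$ from its mean, again with a constant exponential in $d$. The bounds based on uniform stability (Bousquet and Elisseeff, 2002; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026) do not apply, since one example can reverse a vote. These results leave open which exponent is correct, whether it depends on the dimension, and how far into the tail the variance $\sqrt k/n$ remains valid.

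We answer these three questions. Let
$$\Psi(\epsilon)=\frac{n\epsilon}{k}\ln\big(1+\epsilon\sqrt k\big).$$
For the majority rule and $4k/n\le\epsilon\le 1/640$, we prove that
$$c\,e^{-C\Psi(\epsilon)}\;\le\;\sup\,\Pr\big[|\widehat R-R|\ge\epsilon\big]\;\le\;4\,e^{-\Psi(\epsilon)/768},\tag{1}$$
where the supremum is over all metric spaces and distributions. Here and below, $c$ and $C$ denote positive absolute constants. The tail is thus Gaussian with variance of order $\sqrt k/n$ up to $\epsilon=k^{-1/2}$, and of Poisson type beyond that point. For fixed $\epsilon$ and large $k$, the exponent has order $(n/k)\ln k$. Because of this logarithm, the estimate is strongly consistent whenever $k/n\to0$.

The difficulty is that, without a bound on the dimension, a few examples can be neighbors of all the others. Then neither $\widehat R$ nor $R$ need be concentrated, as Maurer (2022) shows for the related problem of the missing mass. The number of nearly tied votes, whose expectation accounts for the factor $\sqrt k$, need not be concentrated either. One tie among shared neighbors can tie every vote at once.

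Section 2 describes the learning set-up and the notions of sensitivity we use. Section 3 proves a general concentration bound on the discrete cube in two steps. The first is an exchangeable-pair computation in the manner of Chatterjee (2007), arranged so that each variable is charged at most one unit, however many votes it decides. The second bounds the total charge by a weighted and adaptive form of the deletion method of Rödl and Ruciński (1995) and Janson and Ruciński (2004).

Section 4 applies this bound to nearest neighbor votes, using an inequality of O'Donnell and Servedio (2007) for monotone decision trees. It contains the main upper bound, Theorem 12. Section 5 proves the matching lower bound and shows that the monotonicity of the vote cannot be dispensed with.

## 2 Definitions

Let $\mathcal X$ be a measurable space, $\rho\colon\mathcal X\times\mathcal X\to\mathbb R$ a measurable function, and $\mathcal Y$ a set of $M$ labels. We think of $\rho$ as a metric, but use none of the metric axioms.

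### 2.1 Learning set-up

An example is a triple $z=(x,u,y)$, where the mark $u\in[0,1]$ serves to break ties in distance. We say that $(x',u',y')$ is *closer* to $x$ than $(x'',u'',y'')$ if $(\rho(x,x'),u')$ precedes $(\rho(x,x''),u'')$ lexicographically.

The sample $S$ consists of $n\ge k+1$ i.i.d. examples $Z_i=(X_i,U_i,Y_i)$, with $U_i$ uniform and independent of $(X_i,Y_i)$. All marks are almost surely distinct, and we assume this throughout. We write $S^{\setminus i}$ for $S$ without $Z_i$, and $h_S$ for the classifier trained on $S$. The true error and its leave-one-out estimate are
$$R=R(S)=\Pr[h_S(X)\ne Y\mid S],\qquad \widehat R=\frac1n\sum_{i=1}^n\mathbf 1\{h_{S^{\setminus i}}(X_i)\ne Y_i\},$$
where $(X,Y)$ is a fresh draw.

**Definition 1 (Local rule).** A rule is *$k$-local* if $h_S(x)$ is a fixed measurable function of $x$ and of the $k$ examples of $S$ closest to $x$, taken in order.

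**Definition 2 (Monotone rule).** A rule is *monotone* if $h_S(x)=y$ implies $h_{S'}(x)=y$ whenever $S'$ is obtained from $S$ by replacing an example of label $y$ with an example of label $y$ that is closer to $x$.

The plurality vote of the $k$ nearest neighbors, with ties resolved by a fixed order on the labels, is monotone. Indeed, such a replacement neither lowers the score of $y$ nor raises that of another label. The same holds for votes with nonnegative weights that are nonincreasing in the rank or in the distance. By the *majority rule* we mean the case $\mathcal Y=\{0,1\}$ in which $h_S(x)=1$ exactly when at least $k/2$ of the $k$ nearest labels equal $1$.

### 2.2 Notions of sensitivity

Let $\sigma$ be uniform on $\{-1,1\}^N$, and let $\sigma^{(i)}$ denote $\sigma$ with coordinate $i$ reversed. Consider a function $f\colon\{-1,1\}^N\to\{-1,1\}$.

**Definition 3 (Pivotal set, unate function).** The *pivotal set* of $f$ at $\sigma$ is $P(\sigma)=\{i: f(\sigma^{(i)})\neq f(\sigma)\}$. The function $f$ is *unate* if there are signs $\eta_1,\dots,\eta_N$ such that $f$ is nondecreasing in each $\eta_i\sigma_i$.

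A decision tree queries distinct coordinates one at a time, each choice depending on the earlier answers. Its leaves partition the cube into subcubes.

**Definition 4 (Resolving tree).** A decision tree *resolves* $f$ if both $f(\sigma)$ and $P(\sigma)$ are constant on each leaf. We write $Q(\sigma)$ for the set of coordinates it queries on input $\sigma$.

Reversing an unqueried coordinate does not change the leaf, so $P(\sigma)\subseteq Q(\sigma)$.

## 3 General concentration bound

In this section, $f_1,\dots,f_N$ are functions from $\{-1,1\}^N$ to $\{-1,1\}$ such that $f_j$ does not depend on $\sigma_j$. Each $f_j$ comes with a resolving tree, and $P_j$ and $Q_j$ are its pivotal and queried sets. We study
$$\Phi(\sigma)=\sum_{j=1}^N\sigma_jf_j(\sigma).$$
In the application, reversing $\sigma_j$ exchanges a training example with a test example.

### 3.1 Reduction to capped degrees

Fix $\lambda>0$. Let $d_i=|\{j:i\in P_j\}|$ be the number of functions for which coordinate $i$ is pivotal, and define
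$$\Gamma=\sum_{i=1}^N\min\{1,\lambda d_i\}.$$

**Lemma 5.** $\mathbb E[e^{\lambda\Phi}]\le e^{\lambda^2N}\,\mathbb E[e^{\lambda\Gamma}]$.

**Proof.** Write $\Phi^{(i)}=\Phi(\sigma^{(i)})$. Reversing $\sigma_i$ changes the $i$th term of $\Phi$ and $d_i$ other terms, so $|\Phi-\Phi^{(i)}|\le2(1+d_i)$. The reversal preserves the law of $\sigma$ and changes the sign of $\sigma_if_i$. Using $|e^a-e^b|=(e^a+e^b)\tanh(|a-b|/2)$, we get
$$
\begin{aligned}
\mathbb E[\sigma_if_ie^{\lambda\Phi}]
&=\tfrac12\,\mathbb E\big[\sigma_if_i\,(e^{\lambda\Phi}-e^{\lambda\Phi^{(i)}})\big]\\
&\le\tfrac12\,\mathbb E\big[(e^{\lambda\Phi}+e^{\lambda\Phi^{(i)}})\tanh(\lambda|\Phi-\Phi^{(i)}|/2)\big]\\
&=\mathbb E\big[e^{\lambda\Phi}\tanh(\lambda|\Phi-\Phi^{(i)}|/2)\big]\\
&\le\mathbb E\big[e^{\lambda\Phi}(\lambda+\min\{1,\lambda d_i\})\big].
\end{aligned}
$$
The last step uses $\tanh t\le\min\{1,t\}$.

Let $\mathbb E_\lambda$ denote expectation under the law with density proportional to $e^{\lambda\Phi}$. Summing over $i$ gives $\mathbb E_\lambda[\lambda N+\Gamma-\Phi]\ge0$. By Jensen's inequality,
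$$1\le\mathbb E_\lambda\big[e^{\lambda(\lambda N+\Gamma-\Phi)}\big]=\frac{e^{\lambda^2N}\,\mathbb E[e^{\lambda\Gamma}]}{\mathbb E[e^{\lambda\Phi}]}.\qquad\blacksquare$$

### 3.2 Deletion bound

The cap in the definition of $\Gamma$ lets us discard any set of coordinates at a cost of one unit each. For every $\sigma$ and every $W\subseteq[N]$,
$$\Gamma\le|W|+\lambda\sum_{i\notin W}d_i=|W|+\lambda\sum_{j=1}^N|P_j\setminus W|.\tag{2}$$
We will discard the coordinates that have already been queried. Define
$$\omega_j(W)=|P_j\setminus W|\;e^{\lambda|Q_j\setminus W|}.$$
Set $H_0(W)=1$ and, for $m\ge1$,
$$H_m(W)=\sum_{j=1}^N\omega_j(W)\,H_{m-1}(W\cup Q_j).$$
All these quantities are functions of $\sigma$. If $\omega_j(W)\ne0$, then $W\cup Q_j$ strictly contains $W$. In particular, $H_m(W)=0$ for $m>N$.

**Lemma 6.** For every $\sigma$,
$$e^{\lambda\Gamma}\le\sum_{m\ge0}\frac{\lambda^{2m}}{m!}H_m(\emptyset).$$

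**Proof.** Fix $\sigma$ and let $G(W,t)=\sum_{m\ge0}(\lambda^2t)^mH_m(W)/m!$. The recursion for $H_m$ gives
$$G(W,t)=1+\lambda^2\sum_j\omega_j(W)\int_0^tG(W\cup Q_j,s)\,ds.$$
We show by downward induction on $|W|$ that
$$G(W,t)\ge e^{\lambda t(\Gamma-|W|)}\quad\text{for all }t\in[0,1].$$
Put $a=\Gamma-|W|$. For each $j$ with $\omega_j(W)\ne0$, the induction hypothesis applies to $W\cup Q_j$. (When $W=[N]$ there is no such $j$, so the argument also covers the base case.) For $s\in[0,1]$, it yields
$$G(W\cup Q_j,s)\ge e^{\lambda sa}\,e^{-\lambda|Q_j\setminus W|}.$$
Combining this with (2),
$$G(W,t)\ge1+\lambda^2\sum_j|P_j\setminus W|\int_0^te^{\lambda sa}\,ds\ge1+\lambda a\int_0^te^{\lambda sa}\,ds=e^{\lambda ta}.$$
The lemma is the case $W=\emptyset$, $t=1$. $\blacksquare$

**Theorem 7 (Concentration from average sensitivity).** Let $\lambda>0$. Suppose that for every $j$, every fixed $W\subseteq[N]$ and every value of $\sigma_W$,
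$$\mathbb E\Big[\,|P_j\setminus W|\;e^{\lambda|Q_j\setminus W|}\;\Big|\;\sigma_W\Big]\le v.\tag{3}$$
Then $\ln\mathbb E[e^{\lambda\Phi}]\le\lambda^2N(1+v)$.

**Proof.** For a sequence $j_1,\dots,j_m$, let $W_l=Q_{j_1}\cup\dots\cup Q_{j_l}$ and $W_0=\emptyset$. Unrolling the recursion,
$$H_m(\emptyset)=\sum_{j_1,\dots,j_m}\ \prod_{l=1}^m\omega_{j_l}(W_{l-1}).$$
Fix one sequence, and let $\mathcal F_l$ be generated by the leaves that $\sigma$ reaches in the trees $j_1,\dots,j_l$. Since the trees are resolving, $\omega_{j_l}(W_{l-1})$ is $\mathcal F_l$-measurable.

An atom of $\mathcal F_{l-1}$ is an intersection of leaves, hence a subcube whose fixed coordinates are exactly those of $W_{l-1}$. Thus (3) gives $\mathbb E[\omega_{j_l}(W_{l-1})\mid\mathcal F_{l-1}]\le v$.

Each product therefore has expectation at most $v^m$, and $\mathbb E[H_m(\emptyset)]\le(Nv)^m$. Lemma 6 gives $\mathbb E[e^{\lambda\Gamma}]\le e^{\lambda^2Nv}$, and Lemma 5 completes the proof. $\blacksquare$

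Condition (3) concerns one function at a time. It says nothing about how the sets $Q_j$ overlap, which is why the dimension will play no role.

## 4 Tail bounds for monotone local rules

### 4.1 Sensitivity of nearest neighbor votes

The first lemma is the inequality of O'Donnell and Servedio (2007), applied on a subcube. We include its short proof.

**Lemma 8.** Let $f$ be unate, with a resolving tree. For every $W$ and every value of $\sigma_W$,
$$\mathbb E\big[|P\setminus W|\,\big|\,\sigma_W\big]\le\sqrt{\mathbb E\big[|Q\setminus W|\,\big|\,\sigma_W\big]}.$$

**Proof.** All expectations are conditional on $\sigma_W$. For $i\notin W$, unateness gives $\Pr[i\in P]=\mathbb E[\eta_i\sigma_if]$. Given the leaf, $f$ is constant and the coordinates outside $Q\cup W$ are uniform. Hence
$$\mathbb E|P\setminus W|=\mathbb E\Big[f\sum_{i\in Q\setminus W}\eta_i\sigma_i\Big].$$
Read in the order of the queries, the inner sum is a simple random walk stopped at the bounded stopping time $|Q\setminus W|$. Its second moment is $\mathbb E|Q\setminus W|$, and the Cauchy–Schwarz inequality gives the claim. $\blacksquare$

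Now fix $N$ pairs of examples $(z_i^+,z_i^-)$, a finite set $F$ of further examples, and points $x_1,\dots,x_N$. For each $j$, fix a set $T_j\subseteq[N]\setminus\{j\}$ with $|F|+|T_j|\ge k$, and let
$$S_j(\sigma)=F\cup\{z_i^{\sigma_i}:i\in T_j\}.$$

**Lemma 9.** Suppose that each $f_j\colon\{-1,1\}^N\to\{-1,1\}$ is unate and depends on $\sigma$ only through the $k$ examples of $S_j(\sigma)$ closest to $x_j$. Then, for all $\lambda\in\mathbb R$,
$$\ln\mathbb E[e^{\lambda\Phi}]\le6\lambda^2N\sqrt k\;e^{12|\lambda|k}.$$

**Proof.** Replacing each $f_j$ by $-f_j$ if necessary, we may assume $\lambda>0$. If $\lambda>1/8$, the claim follows from $\Phi\le N$ and $6\lambda e^{12\lambda}\ge1$. So let $\lambda\le1/8$.

*The tree.* List the examples of $F$ and both members of each pair $i\in T_j$ in order of closeness to $x_j$. Scan the list, and query $\sigma_i$ on reaching the first member of pair $i$. This reveals whether each scanned example belongs to $S_j(\sigma)$. Stop when $k+1$ members of $S_j(\sigma)$ have been found, or when the list ends.

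This tree resolves $f_j$. If the list ends, all relevant coordinates are known. Otherwise, the examples found determine $f_j$, and reversing an unqueried coordinate does not affect them. Reversing a queried coordinate removes one known example and inserts another. At least $k$ of the examples found remain, so the new $k$ nearest neighbors are also determined by the leaf.

*Condition (3).* Condition on $\sigma_W$, and write $s=|P_j\setminus W|$ and $L=|Q_j\setminus W|$, so that $s\le L$. Each query outside $W$ finds the scanned example present with conditional probability $1/2$. The scan stops after at most $k+1$ such successes. Thus $L$ is stochastically dominated by a sum of $k+1$ independent geometric variables of mean $2$, and
$$\mathbb E[L]\le2(k+1)\le4k,\qquad \mathbb E[e^{L/4}]\le\Big(\frac{e^{1/4}}{2-e^{1/4}}\Big)^{k+1}\le2^{k+1}\le4^k.$$
Lemma 8 gives $\mathbb E[s]\le2\sqrt k$. Separating the cases $L\le12k$ and $L>12k$, and using $L\le3e^{L/8}$,
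$$s\,e^{\lambda L}\le e^{12\lambda k}\big(s+Le^{(L-12k)/8}\big)\le e^{12\lambda k}\big(s+3e^{L/4}e^{-3k/2}\big).$$
Since $4<e^{3/2}$, condition (3) holds with $v=(2\sqrt k+3)e^{12\lambda k}$. Finally, $1+v\le6\sqrt k\,e^{12\lambda k}$, and Theorem 7 applies. $\blacksquare$

### 4.2 Leave-one-out bound

The next lemma converts a bound of this form into a tail bound.

**Lemma 10.** Let $b>0$. Suppose that $\ln\mathbb E[e^{\lambda D}]\le6b\lambda^2n\sqrt k\,e^{12b|\lambda|k}$ for all $\lambda\in\mathbb R$. Then, for all $\epsilon>0$,
$$\Pr[|D|\ge n\epsilon/2]\le2e^{-\Psi(\epsilon)/(96b)}.$$

**Proof.** Let $t=\frac12\ln(1+\epsilon\sqrt k)$ and $\lambda=t/(12bk)$. Since $t\le\sinh t$, we have $te^t\le(e^{2t}-1)/2=\epsilon\sqrt k/2$. Hence
$$\ln\mathbb E[e^{\pm\lambda D}]\le\frac{\lambda n\,te^t}{2\sqrt k}\le\frac{\lambda n\epsilon}4.$$
By Markov's inequality, each tail has probability at most $e^{-\lambda n\epsilon/4}=e^{-\Psi(\epsilon)/(96b)}$. $\blacksquare$

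Monotonicity only controls exchanges of examples with the same label, so we treat the classes separately. Ignoring labels of probability zero, let
$$p_y=\Pr[Y=y],\qquad I_y=\{i:Y_i=y\},\qquad a_y(S)=\Pr[h_S(X)=y\mid Y=y,\,S].$$
Define
$$D_y=\sum_{i\in I_y}\Big(\mathbf 1\{h_{S^{\setminus i}}(X_i)=y\}-a_y(S^{\setminus i})\Big),\qquad D=\sum_yD_y.$$

**Lemma 11.** For a monotone $k$-local rule and all $\lambda\in\mathbb R$,
$$\ln\mathbb E[e^{\lambda D}]\le6M\lambda^2n\sqrt k\;e^{12M|\lambda|k}.$$

**Proof.** Condition on $Y_1,\dots,Y_n$ throughout, and fix $y$. We apply the symmetrization of Vapnik and Chervonenkis (1971) within class $y$. For $i\in I_y$, draw two independent examples $Z_i^+,Z_i^-$ from the law conditional on label $y$, together with a uniform sign $\sigma_i$. Set $Z_i=Z_i^{\sigma_i}$. The sample $S$ then has the correct law, and the examples $Z_i^{-\sigma_i}$ are independent of it.

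For $j\in I_y$, let $f_j^\pm(\sigma)=1$ if $h_{S^{\setminus j}}(X_j^\pm)=y$, and $f_j^\pm(\sigma)=-1$ otherwise. Let $\Phi^\pm=\sum_{j\in I_y}\sigma_jf_j^\pm$. Then
$$\frac{\Phi^+-\Phi^-}2=\sum_{j\in I_y}\Big(\mathbf 1\{h_{S^{\setminus j}}(X_j^{\sigma_j})=y\}-\mathbf 1\{h_{S^{\setminus j}}(X_j^{-\sigma_j})=y\}\Big),$$
and the conditional expectation of this sum given $S$ is $D_y$. By convexity,
$$\mathbb E[e^{\lambda D_y}]\le\tfrac12\,\mathbb E[e^{\lambda\Phi^+}]+\tfrac12\,\mathbb E[e^{-\lambda\Phi^-}].$$

Condition further on the pairs and on the set $F$ of examples with other labels. By Definition 2, switching pair $i\ne j$ to its member closer to $X_j^\pm$ cannot decrease $f_j^\pm$. So each $f_j^\pm$ is unate, and Lemma 9 applies with $T_j=I_y\setminus\{j\}$. It gives
$$\ln\mathbb E[e^{\lambda D_y}]\le6\lambda^2|I_y|\sqrt k\,e^{12|\lambda|k}.$$
By Hölder's inequality, $\ln\mathbb E[e^{\lambda D}]\le\frac1M\sum_y\ln\mathbb E[e^{M\lambda D_y}]$. Since $\sum_y|I_y|=n$, this is at most the stated bound, which does not depend on the labels. $\blacksquare$

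We can now prove the main upper bound.

**Theorem 12 (Leave-one-out tail bound).** For every monotone $k$-local rule with $M$ labels, every $(\mathcal X,\rho)$, every distribution and every $\epsilon>0$,
$$\Pr\Big[|\widehat R-R|\ge\epsilon+\frac{Mk}n\Big]\le4\exp\Big(-\frac{n\epsilon\,\ln(1+\epsilon\sqrt k)}{96\,Mk}\Big).$$

**Proof.** Since $1-R=\sum_yp_ya_y(S)$, we can write
$$n(R-\widehat R)=D+\sum_y\sum_{i\in I_y}\big(a_y(S^{\setminus i})-a_y(S)\big)+\Lambda,\qquad\Lambda=\sum_y(|I_y|-np_y)\,a_y(S).$$
For each $x$, at most $k$ indices $i$ satisfy $h_{S^{\setminus i}}(x)\neq h_S(x)$. Hence $\sum_i|a_y(S^{\setminus i})-a_y(S)|\le k$ for each $y$, and the middle term is at most $Mk$ in absolute value.

The numbers $|I_y|-np_y$ sum to zero and $a_y(S)\in[0,1]$. Thus
$$|\Lambda|\le\max_{A\subseteq\mathcal Y}\sum_{y\in A}(|I_y|-np_y).$$
Hoeffding's inequality and a union bound give $\Pr[|\Lambda|\ge n\epsilon/2]\le2^Me^{-n\epsilon^2/2}$. A probability is at most its $M$th root, and $\Psi(\epsilon)\le n\epsilon^2$, so
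$$\Pr[|\Lambda|\ge n\epsilon/2]\le2e^{-n\epsilon^2/(2M)}\le2e^{-\Psi(\epsilon)/(96M)}.$$
By Lemmas 10 and 11, the last bound also holds for $\Pr[|D|\ge n\epsilon/2]$. Adding the two proves the theorem. $\blacksquare$

**Corollary 13.**

(a) Let $\delta\in(0,1)$ and $\theta=96M\ln(4/\delta)/n$. For a monotone $k$-local rule, with probability at least $1-\delta$,
$$|\widehat R-R|\le k^{1/4}\sqrt\theta+2k\theta.$$

(b) For each $k$, fix a monotone $k$-local rule, with error $R_k$ and estimate $\widehat R_k$. If $k_n/n\to0$, then $\max_{k\le k_n}|\widehat R_k-R_k|\to0$ almost surely.

**Proof.** (a) From $\ln(1+t)\ge t/(1+t)$ we get $\Psi(\epsilon)\ge n\epsilon^2/(\sqrt k+k\epsilon)$. This is at least $n\theta$ for $\epsilon=k^{1/4}\sqrt\theta+k\theta$. Also, $Mk/n\le k\theta$.

(b) Fix $\epsilon>0$. If $k\le\sqrt n$, then $\Psi(\epsilon)\ge\sqrt n\,\epsilon\ln(1+\epsilon)$. If $\sqrt n<k\le k_n$, then $\Psi(\epsilon)\ge(n/k_n)\,\epsilon\ln(1+\epsilon n^{1/4})$. So $\Psi(\epsilon)/\ln n\to\infty$ uniformly in $k\le k_n$. A union bound over $k$ and the Borel–Cantelli lemma give the result. $\blacksquare$

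With an exponent of order $n/k$, the argument for (b) would require $k_n=o(n/\ln n)$.

### 4.3 Other cross-validation schemes

For the majority rule, exchanges between different labels are also monotone. This gives a bound for any prescribed choice of training sets.

**Theorem 14.** Fix sets $T_i\subseteq[n]\setminus\{i\}$ with $|T_i|\ge k$, and let $S_i$ be the subsample indexed by $T_i$. For the majority rule and all $\epsilon>0$,
$$\Pr\Big[\Big|\frac1n\sum_{i=1}^n\big(\mathbf 1\{h_{S_i}(X_i)\ne Y_i\}-R(S_i)\big)\Big|\ge\epsilon\Big]\le2e^{-\Psi(\epsilon)/48}.$$

**Proof.** Symmetrize as in Lemma 11, with $n$ pairs drawn from the unconditional law. Let $f_j^\pm=1$ if $h_{S_j}(X_j^\pm)\ne Y_j^\pm$, and $f_j^\pm=-1$ otherwise.

Inserting an example of label $1$ cannot lower the number of ones among the $k$ nearest labels, and neither can deleting an example of label $0$. So the vote is a monotone function of the sign of any pair with different labels. For pairs with equal labels, the same follows from Definition 2, since there are only two possible predictions. Thus each $f_j^\pm$ is unate.

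Lemma 9 now gives the hypothesis of Lemma 10 with $b=1$ for the sum in the statement. Apply that lemma with $2\epsilon$, and note that $\Psi(2\epsilon)\ge2\Psi(\epsilon)$. $\blacksquare$

This covers $V$-fold cross-validation, with the average error of the fitted classifiers as the target.

## 5 Lower bound on the tail

It is classical that the leave-one-out estimate of a single global majority vote fails when the labels are balanced (Devroye et al., 1996, Chapter 24; Kearns and Ron, 1999). Nachum et al. (2026) study the mean squared error of cross-validation for that rule. We place about $n/k$ independent copies of this event along the line.

We use two standard facts about independent uniform signs $\tau_i$.

- The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4): if $|\alpha_i|\le|\beta_i|$ for all $i$, then $\Pr[|\sum_i\alpha_i\tau_i|\ge t]\le2\Pr[|\sum_i\beta_i\tau_i|\ge t]$ for all $t>0$.
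- The binomial lower tail bound, a consequence of Stirling's formula: $\Pr[\tau_1+\dots+\tau_J\ge r]\ge c\,e^{-Cr^2/J}$ for $0\le r\le J$.

**Lemma 15.** Let $J$ be binomial with parameters $g$ and $q>0$, independent of the signs, and let $\mu=gq$. For every integer $r$ with $1\le r\le g$,
$$\Pr[\tau_1+\dots+\tau_J\ge r]\ge c\exp\big(-Cr\ln(1+r/\mu)\big).$$

**Proof.** Suppose first that $r<\mu/8$. Then $\mu>8$, and Chebyshev's inequality gives $\Pr[J\ge\mu/2]\ge1/2$. The binomial bound yields a probability of at least $(c/2)e^{-2Cr^2/\mu}$. This suffices, since $r/\mu\le2\ln(1+r/\mu)$ in this range.

Suppose now that $r\ge\mu/8$. Form $r$ disjoint groups of $\lfloor g/r\rfloor\ge g/(2r)$ trials. Each group contains a success with probability at least $1-e^{-\mu/(2r)}\ge(1+2r/\mu)^{-1}$. Hence $\Pr[J\ge r]\ge(1+2r/\mu)^{-r}$.

Given $J\ge r$, with probability at least $2^{-r-1}$ the first $r$ signs are positive and the others have a nonnegative sum. The total probability is at least $\frac12(2+4r/\mu)^{-r}\ge\frac12(1+r/\mu)^{-8r}$. $\blacksquare$

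**Theorem 16 (Lower bound).** Let $n\ge640k$. There is a distribution on $\mathbb R\times\{0,1\}$ such that the majority rule, with the Euclidean distance, satisfies
$$\Pr[|\widehat R-R|\ge\epsilon]\ge c\,e^{-C\Psi(\epsilon)}\qquad\text{for all }\frac kn\le\epsilon\le\frac1{640}.$$

**Proof.** Let $X$ be uniform on the sites $\{1,\dots,m\}$, where $m=\lfloor n/(32k)\rfloor$. Let $Y$ be an independent fair bit. Then $R=1/2$ for every sample.

*Good sites.* Call a site *full* if it holds at least $k+1$ examples. Call an interior site *good* if it and both adjacent sites are full. The expected count at a site is at least $32k$, so by Chebyshev's inequality a site fails to be full with probability at most $1/30$. By Markov's inequality, with probability at least $4/5$ the number $g$ of good sites satisfies
$$g\ge\frac{m-2}2\ge\frac n{128k}.$$
Condition on positions and marks for which this holds.

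The *core* of a good site consists of its $k+1$ examples with the smallest marks. After deletion of any example at that site, its $k$ nearest neighbors lie in the core. No example at another site has a neighbor at the good site, because an adjacent full site supplies $k$ closer ones.

*Errors in a core.* Let $\xi_l$ be the number of leave-one-out errors in the $l$th core. If the core contains exactly $\lceil k/2\rceil$ ones, then all its examples are misclassified and $\xi_l=k+1$. The probability $\pi$ of this event is a central binomial probability, and $1/(2\sqrt k)\le\pi\le1/2$. In every other case, all examples of the core receive the same prediction and $\xi_l\le k/2$.

Write $n\widehat R=A+B$ with $A=\xi_1+\dots+\xi_g$. The $\xi_l$ are i.i.d., and $B$ is independent of them. Indeed, the errors outside the good sites do not involve the labels at good sites. The errors of the non-core examples at good sites are fair bits, independent of each other and of all remaining labels.

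*Symmetrization.* Let $A'=\xi'_1+\dots+\xi'_g$ be an independent copy of $A$. By the triangle inequality,
$$\Pr[|A+B-n/2|\ge n\epsilon]\ge\tfrac12\Pr[|A-A'|\ge2n\epsilon].$$
The difference $A-A'$ has the law of $\sum_l\tau_l|\xi_l-\xi_l'|$. Let $J$ count the indices with $|\xi_l-\xi'_l|\ge k/2$. It is binomial with parameters $g$ and
$$q\ge2\pi(1-\pi)\ge\frac1{2\sqrt k}.$$
Set $r=\lceil4n\epsilon/k\rceil$. The contraction principle, applied conditionally on the magnitudes $|\xi_l-\xi_l'|$, gives
$$\Pr[|A-A'|\ge2n\epsilon]\ge\tfrac12\Pr[\tau_1+\dots+\tau_J\ge r].$$
The range of $\epsilon$ ensures that $r\le5n\epsilon/k\le g$. Moreover, $\mu=gq\ge n/(256k^{3/2})$, so $r/\mu\le1280\,\epsilon\sqrt k$. Hence $r\ln(1+r/\mu)\le6400\,\Psi(\epsilon)$, and Lemma 15 completes the proof. $\blacksquare$

**Corollary 17.** Inequality (1) holds for the majority rule whenever $4k/n\le\epsilon\le1/640$.

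**Proof.** The lower bound is Theorem 16. For the upper bound, apply Theorem 12 with $M=2$ and $\epsilon/2$ in place of $\epsilon$. We have $\epsilon/2+2k/n\le\epsilon$ and $\Psi(\epsilon/2)\ge\Psi(\epsilon)/4$. $\blacksquare$

The same construction shows that Theorem 12 fails without monotonicity. Consider the $k$-local rule that predicts the parity of the $k$ nearest labels. Each $\xi_l$ is then $0$ or $k+1$ with equal probability, so $q=1/2$. The proof of Theorem 16 gives the lower bound $c\,e^{-Cn\epsilon^2/k}$, whose exponent is of smaller order than $\Psi(\epsilon)$ as $k$ grows.

## 6 Conclusion

We showed that the worst-case tail of the leave-one-out estimate for the $k$-nearest neighbor majority rule has exponent of order $(n\epsilon/k)\ln(1+\epsilon\sqrt k)$. This order is the same on the real line as in an arbitrary metric space, and the upper bound holds for every monotone local rule with a fixed number of labels.

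Two points are not settled here. We have not determined the best dependence on the number of labels. Also, the matching bounds require $\epsilon\ge4k/n$, a restriction that exceeds the scale $k^{1/4}/\sqrt n$ only when $k$ is of larger order than $n^{2/3}$. Theorem 7 makes no reference to distances, and may be useful for other algorithms that are stable on average but not uniformly.
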